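# Regularity of backward martingale transport and of equilibrium prices with insider

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal monotone set that solves the dual of the backward martingale transport problem in a pseudo-Euclidean space of any dimension and index. Suppose that the input law has a bounded, decaying density that is locally bounded away from zero on a convex domain. We prove that the optimal set is then strictly monotone, with a Hölder modulus, and that its surface measure is equivalent to the law of the optimal map. If the density is Hölder continuous and decays rapidly, the set is a spacelike $C^{2,\gamma}$ manifold outside a closed null set. In the plane, it is $C^2$ everywhere as soon as the density is continuous. In the multi-asset model of Rochet and Vila, the equilibrium pricing rule is therefore a locally bi-Hölder homeomorphism, and a $C^{2,\gamma}$ diffeomorphism with positive-definite Kyle's lambda on an open set of full measure.

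**Keywords:** martingale optimal transport, partial regularity, Harnack inequality, Fitzpatrick function, Kyle's lambda.

**AMS Subject Classification:** 49N60, 49Q22, 60G42, 91B24.

## 1 Introduction

Fix a nondegenerate symmetric bilinear form $S(x,y)=\langle x,Sy\rangle$ on $\mathbb R^d$ with $m\ge1$ positive and $n=d-m\ge1$ negative eigenvalues, and put $q(x)=\frac12S(x,x)$. For a square-integrable random vector $Y$ with law $\nu$, the backward martingale transport problem of Kramkov and Sîrbu [11, 12] is to
$$\text{maximize } \mathbb E\,q(X)\ \text{ over $Y$-measurable $X$ with } \mathbb E(Y|X)=X. \tag{1}$$
A set $G$ is *$S$-monotone* if $q(x-z)\ge0$ for $x,z\in G$. The dual problem is to
$$\text{minimize } \mathbb E\,\psi_G(Y)\ \text{ over maximal $S$-monotone } G,\qquad \psi_G(y)=\sup_{x\in G}\big(S(x,y)-q(x)\big). \tag{2}$$
For $d=2m$ and $q(r,v)=\langle r,v\rangle$, these problems describe the equilibrium with insider of Rochet and Vila [17]. The optimal map is the pair (total order, price), and the optimal set carries the graph of the pricing rule $f$. The derivative of $f$ is Kyle's lambda [14]. The same problems arise in Bayesian persuasion [7, 15, 16].

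Existence and uniqueness are established in [11, 12, 13, 17]. Much less is known about the shape of $G$. It is affine for Gaussian and certain symmetric laws [7, 11, 15]. For general laws, these works give the regularity that follows from monotonicity, so the price might jump, stay flat, or have a singular part. Accordingly, [12, Theorem 6.10] identifies the pricing rule only at its continuity points, and [12] obtains Kyle's lambda only in the Gaussian case.

We develop an interior regularity theory for all $m$ and $n$. Condition (A1) below is assumed throughout, and (A2) only where stated.

**(A1)** The law $\nu$ has a density $\rho$ that vanishes outside an open convex set $D$, is bounded away from zero on compact subsets of $D$, and satisfies $\rho(y)\le C(1+|y|)^{-d-3}$.

**(A2)** The density is uniformly $\beta$-Hölder on $D$ for some $\beta\in(0,1]$ and decays faster than every power of $|y|$.

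Both $D=\mathbb R^d$ and bounded $D$ are allowed, and $\rho$ may jump at $\partial D$. Our results are as follows.

(a) Theorem 2.1 proves that $G\cap D$ is *strictly* monotone, with a power modulus.

(b) Theorem 3.1 proves that the law of the optimal map is equivalent to the surface measure on $G\cap D$.

(c) Theorem 4.1, the main result, proves under (A2) that $G\cap D$ is a $C^{2,\gamma}$ manifold outside a relatively closed null set. There it is *spacelike*, that is, $S$ is positive-definite on its tangent planes.

(d) Theorem 5.1 proves that for $d=2$ and continuous $\rho$, all of $G\cap D$ is a spacelike $C^2$ curve.

Theorem 6.1 states the consequences for equilibrium prices. The exponent in (a) can be arbitrarily small (Example 6.2). The regularity belongs to $G$ rather than to $X$: for $D=\mathbb R^d$, the optimal map is discontinuous unless $G$ is affine (Theorem 6.3). We do not claim that the exceptional set in (c) is empty for $d>2$, and we do not optimize $\gamma$.

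In classical optimal transport, the counterparts of (a), (b), and (c) are due to Caffarelli [1], to De Philippis and Figalli [5], and to Figalli and Kim [8] and De Philippis and Figalli [6], respectively. Those results do not apply here. The law of $X$ is unknown and singular, and the optimality condition is a nonlocal system: almost every $x\in G$ is the barycenter of the points projected onto it.

We turn this condition into a Harnack inequality, using a polyhedral approximation in the spirit of Caravenna and Daneri [4]. The passage to Hölder estimates and the rescaling in Section 3 follow ideas from the theory of Monge–Ampère sections [2, 9]. For (c), we use harmonic approximation and Campanato iteration, as Goldman and Otto [10] do for Brenier maps. The new difficulty is that the system degenerates near the focal points of $G$ and has long-range interactions there at every scale. Lemma 4.4 controls them.

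### Notations

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm. Balls are denoted by $B_r(a)$, with $B_r=B_r(0)$, and $\operatorname{avg}_B$ is the average over $B$. Positive constants $c,C$ may change from line to line. They may depend on $\nu$, $S$, and the compact subset of $D$ under consideration. A matrix $A$, possibly non-symmetric, is positive-definite if $\langle e,Ae\rangle>0$ for $e\neq0$.

## 2 Harnack inequality and strict monotonicity

Let $P_G(y)$ be the set of maximizers in the definition of $\psi_G(y)$. We use the following facts from [11, Theorem 2.5 and Appendix A] and [12, Theorems 3.2 and 5.3].

- Problem (2) has a solution $G$ and a finite value. We have $\psi_G\ge q$, with equality exactly on $G$.
- When $\nu$ has a density, (1) has a unique solution $X$, and $X\in P_G(Y)$.
- Conversely, an admissible $X$ and a maximal $S$-monotone $G$ with $X\in P_G(Y)$ are optimal.

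We fix an optimal $G$ and write $\psi=\psi_G$, $P=P_G$, $\phi=\psi-q$, and $\mu=\operatorname{Law}(X)$. The convex function $\psi$ is finite on $D$, and $x\in P(y)$ implies $Sx\in\partial\psi(y)$. As $P$ has a closed graph, it is nonempty-valued and locally bounded on $D$. Where $\psi$ is differentiable, its only element is $\pi(y)=S^{-1}\nabla\psi(y)$. Thus $X=\pi(Y)$.

For $z\in G$, define the gap
$$\Delta(y,z)=\psi(y)-S(z,y)+q(z)=\phi(y)+q(y-z)\ge0 .$$
If $x\in P(y)$, then
$$\Delta(y,z)=q(z-x)-S(y-x,z-x)=S(y-z,x-z)-q(x-z). \tag{3}$$
The *cell* $P^{-1}(x)$ consists of those $y$ for which the middle expression is nonnegative for all $z\in G$. It is a closed convex set containing $x$.

**Theorem 2.1.** *Let $K\subset D$ be compact. Then $P(K)$ is a compact subset of $D$, and there is $\Lambda\ge2$ such that*
$$\Delta(y,z)\le\Lambda\, q(z-x),\qquad y\in K,\ x\in P(y),\ z\in G. \tag{4}$$
*There is $\alpha\in(0,1)$ such that, for $z\in G\cap K$, the function $\psi$ is differentiable at $z$ and*
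$$q(w-z)\ge c\min\big(|w-z|,\,|w-z|^{1+1/\alpha}\big),\qquad w\in G, \tag{5}$$
$$|x-z|\le C|y-z|^\alpha,\qquad y\in K,\ x\in P(y). \tag{6}$$

We first estimate the loss of volume when all cells are contracted at once.

**Lemma 2.2.** *Let $A\subset D$ be a Borel set on which $\psi$ is differentiable. Let $a$ be a Borel map with $a(x)\in P^{-1}(x)$ for $x\in\pi(A)$, and let $t\in(0,1)$. Put $T(y)=ty+(1-t)a(\pi(y))$. Then every measurable set containing $T(A)$ has measure at least $t^d|A|$.*

*Proof.* By Lusin's theorem, we may assume that $A$ is compact and that $\pi$ and $a\circ\pi$ are continuous on it. Then $a$ is continuous on $\pi(A)$.

Take distinct points $x_i$ dense in $\pi(A)$. For $i\le k$, let $W_i^k$ be the convex polyhedron on which the index $i$ maximizes $S(x_j,y)-q(x_j)$ over $j\le k$. These polyhedra have disjoint interiors, and $a(x_i)\in W_i^k$. The map $T_k(y)=ty+(1-t)a(x_i)$, $y\in W_i^k$, with ties broken by the least index, sends each polyhedron into itself up to null sets. Hence $|T_k(A)|=t^d|A|$.

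If $y_k\to y$ in $A$ and $y_k\in W^k_{i_k}$, then every limit of $x_{i_k}$ belongs to $P(y)=\{\pi(y)\}$. So $T_k\to T$ uniformly on $A$. Since $T(A)$ is compact, $|T(A)|\ge\limsup|T_k(A)|$. ∎

*Proof of Theorem 2.1.* Choose a convex compact $K'\subset D$ whose interior contains $K$, and put $Z(x)=P^{-1}(x)\cap D$. Let $a(x)$ be a Borel selection of $Z(x)\cap K'$ on the compact set $P(K')$, and let $E\subset P(K')$ be Borel.

For $j\ge0$, apply Lemma 2.2 to
$$A_j=\{y\in D:\ \pi(y)\in E,\ 2^j\le 1+|y|<2^{j+1}\}$$
with $t=c2^{-j}$. For small $c$, the images lie in a fixed compact $K''\subset D$. Up to null sets, they lie in
$$F=\{y\in K'':\ \pi(y)\in E,\ 2y-a(\pi(y))\in Z(\pi(y))\}.$$
Thus $|A_j|\le C2^{jd}|F|$, and (A1) gives
$$\mu(E)=\sum_j\nu(A_j)\le C|F|\le C\nu(F).$$

As $E$ is arbitrary, for $\mu$-almost every $x\in P(K')$ the conditional law of $Y$ given $X=x$ assigns mass at least $1/C$ to $\frac12(a(x)+Z(x))$. This law is carried by $Z(x)$ and has mean $x$. Therefore every affine $\ell$ that is nonnegative on $Z(x)$ satisfies $\ell(a(x))\le\Lambda\ell(x)$, with $\Lambda=2C$. Using countably many selections whose values are dense in $Z(x)\cap K'$, we obtain
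$$\ell(y)\le\Lambda\,\ell(\pi(y))$$
for almost every $y\in K'$ and all affine $\ell\ge0$ on $Z(\pi(y))$.

Affine functions positive on $D$ show that $\pi(y)$ stays in a compact subset of $D$. The middle expression in (3) gives (4) with $x=\pi(y)$. Both properties pass to limits. Hence every $y\in\operatorname{int}K'$ has at least one $x\in P(y)$ with these properties.

Put $\alpha=1/\Lambda$. For such $x$, the vector $S(x-z)$ is a subgradient of $\Delta(\cdot,z)$ at $y$, and (3) and (4) give
$$S(y-z,x-z)\ge(1+\alpha)\Delta(y,z).$$
Integrating along rays, we get, for $y\in\operatorname{int}K'$ and $z\in G\cap\operatorname{int}K'$,
$$\Delta(z+t(y-z),z)\le t^{1+\alpha}\Delta(y,z),\qquad t\in[0,1]. \tag{7}$$
Hence $0\le\Delta(y,z)\le C|y-z|^{1+\alpha}$ for $z\in G\cap K$ and $|y-z|\le c$. This proves differentiability at $z$ and, by convexity, (6). Optimizing over $y$ in
$$q(w-z)\ge S(y-z,w-z)-\Delta(y,z)$$
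proves (5).

Finally, let $y\in K$ and let $x\in P(y)$ be arbitrary. The subdifferential $\partial\psi(y)$ is the convex hull of the limits of gradients along any set of full measure. So $x=\sum t_ix_i$ with $t_i>0$ and $\sum t_i=1$, where each $x_i\in P(y)$ has the two properties above. Summing (3) over $z=x_i$ with weights $t_i$ gives $\sum t_iq(x_i-x)=0$. By (5), applied at $x_i\in G\cap D$, we have $x=x_i$. ∎

Applying (4) on the part of the segment $[x,y]$ close to $x$, we extend it to entire cells:
$$|S(y-x,z-x)|\le C(1+|y-x|)\,q(z-x),\qquad x\in G\cap K,\ y\in P^{-1}(x),\ z\in G. \tag{8}$$

## 3 The law of the optimal map

In $S$-orthonormal coordinates $y=(\sigma,\tau)\in\mathbb R^m\times\mathbb R^n$, we have $q(y)=\frac12(|\sigma|^2-|\tau|^2)$. By Kirszbraun's theorem,
$$G=\{x_s=(s,g(s)):\ s\in\mathbb R^m\}$$
for a 1-Lipschitz map $g:\mathbb R^m\to\mathbb R^n$. We fix such coordinates and put
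$$I=\{s:x_s\in D\},\qquad \mathcal L(E)=|\{s:x_s\in E\}|.$$
We call $s\in I$ *good* if $g$ has a second-order Taylor expansion at $s$ and $\|Dg(s)\|<1$. The last condition says that the tangent plane is spacelike.

**Theorem 3.1.** *The measure $\mu$ is equivalent to the restriction of $\mathcal L$ to $G\cap D$. Almost every $s\in I$ is good.*

The proof uses two lemmas. The first holds in any $S$-orthonormal coordinates.

**Lemma 3.2.** *Fix $\tau$ and $\Lambda$. Consider the pairs $(\sigma,s)$ such that $x_s\in P(\sigma,\tau)$ and the inequality in (4) holds for all $z\in G$. Any two such pairs satisfy*
$$|\sigma-\sigma'|^2\le2\Lambda^2q(x_s-x_{s'})\le\Lambda^2|s-s'|^2.$$
*For Borel $E\subset\mathbb R^m$, the set of $\sigma$ paired with points of $E$ has measure at most*
$$\Lambda^m\int_E\det(\mathrm{Id}-Dg^TDg)^{1/2}\,ds\le\Lambda^m|E|. \tag{9}$$

*Proof.* Put $y=(\sigma,\tau)$ and $y'=(\sigma',\tau)$. For all $\xi\in\mathbb R^m$,
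$$\langle\sigma'-\sigma,\xi-s\rangle-\Delta(y',x_s)=\Delta(y,x_\xi)-\Delta(y',x_\xi)\le\tfrac\Lambda2|\xi-s|^2 .$$
Optimizing in $\xi$ gives $|\sigma-\sigma'|^2\le2\Lambda\Delta(y',x_s)$, and (4) gives the first claim. Thus $\sigma$ is a Lipschitz function of $s$, with $D\sigma^TD\sigma\le\Lambda^2(\mathrm{Id}-Dg^TDg)$ almost everywhere on its domain. The area formula yields (9). ∎

If $x\in P(y)$, then $q(y-x)=-\phi(y)\le0$. So in the fixed coordinates, (8) shows that Lemma 3.2 covers all pairs with $x_s\in K$, with $\Lambda=C(1+|\tau|)$.

**Lemma 3.3.** *Let $K\subset D$ be compact. Then*
$$q(x-w)\le C\big(q(x-z)+q(w-z)\big),\qquad x,w,z\in G\cap K. \tag{10}$$
*For $z\in G\cap K$ and $h\in(0,1]$, there are $S$-orthonormal coordinates whose Euclidean norm $|\cdot|_*$ satisfies*
$$|w-z|_*\le Ch^{-1/2}\big(h+q(w-z)\big),\quad w\in G;\qquad |y|\le Ch^{-1/2}|y|_*,\quad y\in\mathbb R^d. \tag{11}$$

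*Proof.* For $y=\frac12(x+w)$, the parallelogram identity and (7) give
$$\tfrac12\big(q(x-w)-q(x-z)-q(w-z)\big)=\Delta(y,x)-\Delta(y,z)\le2^{-1-\alpha}q(x-w).$$
This proves (10).

Translate $z$ to the origin. Let $W$ be the closed absolutely convex hull of $B_h$ and the vectors $hw/(h+q(w))$, $w\in G$. For $x,w\in G$ in a compact neighborhood of $K$, (10) gives $|S(x,w)|\le C(q(x)+q(w))$. For the other $w$, (5) gives $|hw/(h+q(w))|\le Ch$. Hence $|S|\le Ch$ on $W\times W$.

Choose an $S$-orthonormal basis that also diagonalizes the John ellipsoid of $W$. In this basis the squared semi-axes are at most $Ch$, so $|\cdot|_*\le C\sqrt h$ on $W$. This proves the first bound in (11). The second follows from $B_h\subset W$ and $|S(y,e)|\le|y|_*|e|_*$. ∎

*Proof of Theorem 3.1.* By Theorem 2.1, $\mu(D)=1$. Integrating (9) in $\tau$ shows that $\mu\ll\mathcal L$ and that $\|Dg\|<1$ holds $\mu$-almost everywhere.

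For the converse, let $E\subset G\cap D$ be compact with $\mu(E)=0$. Put $G(z,h)=\{w\in G:q(w-z)\le h\}$. We claim that, for any fixed $C_0$,
$$\mathcal L(G(z,C_0h))\le C\,\mathcal L(G(z,h)\setminus E),\qquad z\in E,\ h\le1. \tag{12}$$
Use the coordinates of Lemma 3.3, centered at $z$, and let $G$ be the graph of $g_*$ in them. The original $\tau$-plane is negative-definite, so it becomes $\{(B\tau,\tau)\}$ with $\|B\|<1$. Up to a constant factor, which cancels in (12),
$$d\mathcal L=|\det(\mathrm{Id}-BDg_*)|\,ds .$$
With this normalization, (11) bounds the left side of (12) by $Ch^{m/2}$.

If $|y|_*\le c\sqrt h$ with $c$ small, then $y$ lies in a fixed compact subset of $D$. Every $x\in P(y)$ then satisfies $q(x)\le S(x,y)\le\frac12(h+q(x))$, so $x\in G(z,h)$. For almost every such $y$, the set $P(y)$ misses $E$. Applying (9) on a typical slice, we obtain
$$\int_{G(z,h)\setminus E}\det(\mathrm{Id}-Dg_*^TDg_*)^{1/2}\,ds\ge ch^{m/2}.$$
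The integrand is at most one, and the domain has measure at most $Ch^{m/2}$. Hence $\|Dg_*\|\le1-c$ on a subset of measure at least $ch^{m/2}$. There $|\det(\mathrm{Id}-BDg_*)|\ge c$, which proves (12).

For small $h$, take a maximal disjoint family of sets $G(z_i,h)$ with $z_i\in E$. By (10), the sets $G(z_i,C_0h)$ cover $E$ for a suitable $C_0$. Therefore
$$\mathcal L(E)\le C\mathcal L\Big(\bigcup_iG(z_i,h)\setminus E\Big).$$
By (5), the right side tends to zero with $h$. This proves the equivalence of the measures.

Let $Z_s$ be the projection of the cell of $x_s$ on the $\tau$-coordinates. By (9) and Fubini's theorem, $\mu$ does not charge $\{x_s:|Z_s|=0\}$. So the convex set $Z_s$ has interior points for almost every $s\in I$. If $g$ is differentiable at $s$ and $y\in P^{-1}(x_s)$, then (3) gives $y-x_s=(Dg(s)^T\theta,\theta)$ for some $\theta\in\mathbb R^n$, and
$$\Delta(y,x_{s'})=q(x_{s'}-x_s)+\langle\theta,\,g(s')-g(s)-Dg(s)(s'-s)\rangle. \tag{13}$$
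By (8), for almost every $s\in I$ there is an integer $M$ such that
$$|g(s')-g(s)-Dg(s)(s'-s)|\le M|s'-s|^2,\qquad s'\in\mathbb R^m.$$

Fix $M$ and take the envelopes of these paraboloids over the set of such $s$. Each component of $g$ then lies between a semiconvex and a semiconcave function that agree on this set. By Alexandrov's theorem, both have second-order expansions almost everywhere, and the expansions coincide at density points. ∎

## 4 Partial regularity

**Theorem 4.1.** *Assume (A1) and (A2). There is $\gamma=\gamma(m,\beta)>0$ such that $g$ is of class $C^{2,\gamma}$ in a neighborhood of every good point. Consequently, $G\cap D$ is a spacelike $C^{2,\gamma}$ manifold outside a relatively closed set that is null for both $\mathcal L$ and $\mu$.*

The theorem follows by iterating the next lemma. Put $c_0=\frac1{8(m+2)}$ and $N=\max(20,2/\beta)$. A *quadratic* is an $\mathbb R^n$-valued polynomial of degree at most two.

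**Lemma 4.2.** *Assume (A1) and (A2). For compact $K\subset D$ and $M\ge1$, there is $C_1$ such that the following holds for all sufficiently small $\varepsilon$. Let $0<r\le\varepsilon^N$ and $x_a\in K$. Let $Q$ be a quadratic with $\|DQ(a)\|\le1-1/M$ and $|D^2Q|\le M$. Suppose that $w(s)=r^{-2}(g-Q)(a+rs)$ satisfies*
$$|w(s)|\le M(1+|s|^2),\qquad s\in\mathbb R^m, \tag{14}$$
$$|w(s)|\le\varepsilon(1+|s|^2)+\omega(s),\qquad |s|\le\varepsilon^{-5}, \tag{15}$$
*where $\omega\ge0$ has integral at most $\varepsilon$ over every unit ball. Then $|w|\le\varepsilon^{c_0}$ on $B_1$, and there is a quadratic $Q'$ such that*
$$\operatorname{avg}_{B_\theta}|w-Q'|\le C_1\Big(\theta^3\operatorname{avg}_{B_1}|w|+\theta^{-m}\varepsilon^{1+c_0}\Big),\qquad 0<\theta\le\tfrac18. \tag{16}$$

Lemmas 4.3–4.5 are stated under the hypotheses of Lemma 4.2. Put
$$\delta=\varepsilon^{1/(m+2)},\qquad T=\varepsilon^{-\kappa},$$
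where the small constant $\kappa>0$ is chosen at the end. We write $u\lesssim v$ for $u\le CT^kv$, with an exponent $k$ depending only on $m$ and $n$. In particular, $\log(1/\varepsilon)\lesssim1$.

Translate $\mathbb R^d$ so that $a=0$ and $Q(0)=0$. Let $L=DQ(0)$ and
$$y(\sigma,\tau)=(L^T\tau+r\sigma,\ \tau).$$
Then $x_{rs}\in P(y(\sigma,\tau))$ exactly when $s$ minimizes $F_\tau(s)-\langle\sigma,s\rangle$ over $\mathbb R^m$, where
$$F_\tau(s)=r^{-2}\big(q(x_{rs})+\langle\tau,g(rs)-rLs\rangle\big).$$
In this case we call $s$ a *contact point* for $(\sigma,\tau)$. Write
$$F_\tau(s)=\tfrac12\langle s,A_\tau s\rangle+v_\tau(s),\qquad A_\tau=\mathrm{Id}-L^TL+D^2\langle\tau,Q\rangle .$$
By (14), $|g(rs)-rLs|\le Cr^2(1+|s|^2)$. It follows that
$$|v_\tau(s)-\langle\tau,w(s)\rangle|\le\varepsilon^3,\qquad |s|\le\varepsilon^{-5}. \tag{17}$$

Let $|\tau|\le T$, and let $s$ be a contact point with $|s|\le\varepsilon^{-4}$. By (8),
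$$0\le F_\tau(s')-F_\tau(s)-\langle\sigma,s'-s\rangle\lesssim|s'-s|^2,\qquad s'\in\mathbb R^m. \tag{18}$$
So on $B_\varrho(s)$, $\varrho\le1$, the function $v_\tau$ differs from $v_\tau(s)+\langle\sigma-A_\tau s,\cdot-s\rangle$ by $\lesssim\varrho^2$. Averaging absolute values and using (15) and (17), we get
$$|v_\tau(s)|+\varrho|\sigma-A_\tau s|\lesssim\varrho^2+\varepsilon(1+|s|^2)+\varrho^{-m}\int_{B_\varrho(s)}\omega. \tag{19}$$
The choice $\varrho=\delta$ gives
$$|v_\tau(s)|+\delta|\sigma-A_\tau s|\lesssim\delta^2+\varepsilon|s|^2. \tag{20}$$

For $E\subset B_2$, let $\mu_\tau(E)$ be the measure of the set of $\sigma$ having a contact point in $E$. Almost every $\sigma$ has at most one contact point, so $\mu_\tau$ is a measure. By Lemma 3.2,
$$\mu_\tau(ds)\le C(1+|\tau|)^m\,ds. \tag{21}$$

The first step removes the influence of the distant parts of $G$ and of $\partial D$.

**Lemma 4.3.** *There are a constant $\tau_0>0$ and a Borel set $\mathcal T$, with $B_{\tau_0}\subset\mathcal T\subset B_T$, having the following properties.*

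*(a) If $\tau\in\mathcal T$ and $|\sigma|\le\varepsilon^{-1}$, then $y(\sigma,\tau)\in D$ and all its contact points satisfy $|s|\le\varepsilon^{-4}$.*

*(b) Put $\rho_0(\tau)=\rho(y(0,\tau))$. For bounded Borel $\zeta:\mathbb R^m\to\mathbb R^n$ vanishing outside $B_1$,*
$$\Big|\int_{\mathcal T}\rho_0(\tau)\int\langle\tau,\zeta\rangle\,d\mu_\tau\,d\tau\Big|\lesssim\varepsilon^2\sup|\zeta|. \tag{22}$$

*Proof.* Let $\mathcal K$ be the set of vectors $t\tau_1$ such that $t\in[0,1]$, $|\tau_1|\le T$, and some $y(\sigma_1,\tau_1)\in D$ has a contact point $s_1\in B_1$. This set is star-shaped and $\sigma$-compact. Put $\mathcal T=(1-\varepsilon^2)\mathcal K$, so that $|\mathcal K\setminus\mathcal T|\lesssim\varepsilon^2$.

Let $|\tau|\le2\tau_0$, with $\tau_0$ small, and let $s$ be a contact point for $(0,\tau)$. By (6), $r|s|$ is small. If $|s|\ge1$, the bounds on $g$ and $L$ give
$$F_\tau(s)\ge\Big(\frac1{4M}-C\tau_0\Big)|s|^2>C\tau_0\ge F_\tau(0),$$
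which is impossible. Hence $B_{\tau_0}\subset\mathcal T$.

(a) Write $\tau=t\tau_1$ with $t\le1-\varepsilon^2$ and with $\tau_1,\sigma_1,s_1$ as above. Put
$$z=x_{rs_1},\qquad y'=z+t\big(y(\sigma_1,\tau_1)-z\big),\qquad y=y(\sigma,\tau).$$
By (20), $|\sigma_1|\lesssim1$, and so $|y-y'|\le Cr/\varepsilon$. By convexity, $D$ contains a ball of radius $c\varepsilon^2$ about $y'$. Thus $y\in D$.

For $x=x_{rs}\in P(y)$, formula (3) gives
$$\varepsilon^2q(x-z)\le\Delta(y',x)\le\Delta(y',x)+\Delta(y,z)=S(y-y',x-z)\le C\frac r\varepsilon|x-z|.$$
By (5), $|x-z|$ is small. If $|s|\ge2$, the bounds on $g$ and $L$ then give $q(x-z)\ge c|x-z|^2$. Hence $|s|\le C\varepsilon^{-3}$.

(b) With $s$ denoting the contact point, the martingale property reads
$$\iint\langle\tau-g(rs),\zeta(s)\rangle\,\rho(y(\sigma,\tau))\,d\sigma\,d\tau=0 .$$
By (21) and the decay of $\rho$, the sets $\{|\tau|>T\}$ and $\mathcal K\setminus\mathcal T$ contribute $\lesssim\varepsilon^2\sup|\zeta|$. The other $\tau\notin\mathcal T$ contribute nothing. For $\tau\in\mathcal T$ and $s\in B_1$, we have $|\sigma|\lesssim1$ and $|g(rs)|\le Cr$. By (a), also $|\rho(y(\sigma,\tau))-\rho_0(\tau)|\lesssim r^\beta\le\varepsilon^2$. This proves (22). ∎

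Let $\lambda=\lambda(\tau)$ be the least eigenvalue of $A_\tau$. Put $J=J(\tau)=\det A_\tau$ if $\lambda>0$, and $J=0$ otherwise. Decreasing $\tau_0$, we have $\lambda\ge c$ and $\rho_0\ge c$ on $B_{\tau_0}$. Since $\lambda$ is concave and $\lambda(0)\ge c$, integration along rays gives
$$|\{\tau\in B_T:|\lambda(\tau)|\le t\}|\lesssim t,\qquad t>0. \tag{23}$$

Put $\varepsilon_1=T^{k_1}\varepsilon$, where $k_1=k_1(m,n)$ is large enough for the absorptions below. For $\tau\in\mathcal T$ with $\lambda>\varepsilon_1$, we parametrize the slopes by $\sigma=A_\tau\xi$. A contact point $s=s(\xi)$ attains the minimum in
$$\tilde v_\tau(\xi)=\min_{s'}\Big(v_\tau(s')+\tfrac12\langle s'-\xi,A_\tau(s'-\xi)\rangle\Big).$$
Define
$$b(\xi)=\langle s-\xi,A_\tau(s-\xi)\rangle,\qquad E(\xi)=b(\xi)+|v_\tau(s)|,\qquad \mathcal U=\{\xi:\xi\in B_1\text{ or }s(\xi)\in B_1\}.$$
When $\lambda$ is small, $s(\xi)$ may be far from $\xi$. The next lemma bounds the total effect of these displacements.

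**Lemma 4.4.** *If $\tau\in\mathcal T$ and $\lambda>\varepsilon_1$, then*
$$\sup_{\mathcal U}E\lesssim\delta^2,\qquad\int_{\mathcal U}E\,d\xi\lesssim\varepsilon J^{-1/2}.$$

*Proof.* On $\mathcal U$ we have $|\sigma|\lesssim1$. Hence $|\xi|\lesssim\varepsilon^{-1}$ and, by Lemma 4.3(a), $|s|\le\varepsilon^{-4}$. Moreover,
$$\varepsilon(1+|\xi|^2+|s|^2)\le C\varepsilon(1+b/\lambda)\le C(\varepsilon+T^{-k_1}b). \tag{24}$$
Compare $s$ with the points $s'\in B_\delta(\xi)$ and average. This gives $v_\tau(s)+b/2\lesssim\delta^2+\varepsilon|\xi|^2$. Together with (20) and (24), it yields $E\lesssim\delta^2$. In particular, $\mathcal U$ lies in an ellipsoid $\{\langle\xi,A_\tau\xi\rangle\lesssim1\}$, whose volume is $\lesssim J^{-1/2}$. So the part of $\mathcal U$ where $E\le\varepsilon_1$ satisfies the required bound.

For $\varepsilon_1\le h\lesssim\delta^2$, put
$$\mathcal U_h=\{\xi\in\mathcal U:h<E\le2h\},\qquad \mathcal E=\{e:\langle e,A_\tau e\rangle\le9h\}.$$
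By minimality, $b/2\le v_\tau(\xi)-v_\tau(s)$, and so $h\le3(|v_\tau(\xi)|+|v_\tau(s)|)$ on $\mathcal U_h$. Use (15) at $\xi$, and use (19) at $s$ with $\varrho^2=T^{-k_1}h$. The term $\varrho^2$ and the terms in (24) are absorbed by $h$. Also $B_\varrho(s)\subset\xi+\mathcal E$. We obtain
$$h\lesssim\omega(\xi)+h^{-m/2}\int_{(\xi+\mathcal E)\cap B_1(s)}\omega,\qquad\xi\in\mathcal U_h. \tag{25}$$

We integrate (25) over $\mathcal U_h$. The unit neighborhood of $\mathcal U$ has volume $\lesssim J^{-1/2}$, so the first term contributes $\lesssim\varepsilon J^{-1/2}$. For the second term, the cases $\xi\in B_1$ and $s\in B_1$ contribute at most
$$h^{-m/2}\int_{\mathcal E}\int_{B_1}\omega(\xi+e)\,d\xi\,de\qquad\text{and}\qquad h^{-m/2}|\mathcal E|\int_{B_2}\omega,$$
respectively. Since $|\mathcal E|=Ch^{m/2}J^{-1/2}$, both are at most $C\varepsilon J^{-1/2}$. Thus $h|\mathcal U_h|\lesssim\varepsilon J^{-1/2}$. It remains to sum over $O(\log(1/\varepsilon))$ dyadic values of $h$. ∎

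We can now linearize (22).

**Lemma 4.5.** *There are a vector $b_0\in\mathbb R^n$ and a constant-coefficient operator $\mathcal A=\sum a^{ij}\partial_{ij}$, with symmetric $n\times n$ matrices $a^{ij}$, such that*
$$c|e|^2\,\mathrm{Id}\le\sum a^{ij}e_ie_j\le C|e|^2\,\mathrm{Id},\qquad e\in\mathbb R^m,$$
*and*
$$\Big|\int\big(\langle w,\mathcal A\zeta\rangle+\langle b_0,\zeta\rangle\big)ds\Big|\lesssim\varepsilon\delta^{1/6}\|\zeta\|_{C^2},\qquad\zeta\in C^2_c(B_{1/2};\mathbb R^n). \tag{26}$$
*Moreover, $\int_{B_{3/4}}|w-\tilde w|\lesssim\varepsilon\delta^{1/2}$ for some $\tilde w$ with Lipschitz constant $\lesssim1$.*

*Proof.* We first note that
$$\mu_\tau(B_1)=0\quad\text{if }\tau\in\mathcal T\text{ and }\lambda<-\varepsilon_1. \tag{27}$$
Indeed, let $s\in B_1$ be a contact point and let $e$ be a unit eigenvector for $\lambda$. Average the lower bound in (18) over $s'\in s\pm B_1(e/\varepsilon)$. The linear terms cancel, and we get $-\lambda\varepsilon^{-2}\lesssim\varepsilon^{-1}$.

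*Step 1: an energy estimate.* For $\tau\in\mathcal T$ with $\lambda>\delta$, put $e_\tau(\xi)=v_\tau(\xi)-v_\tau(s(\xi))$. Then
$$b\le2e_\tau,\qquad0\le v_\tau-\tilde v_\tau\le e_\tau. \tag{28}$$
By Lemma 4.4, $|s-\xi|\lesssim\delta^{1/2}$ on $\mathcal U$.

Take $\eta\in C_c^1(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{3/4}$. Put $\bar w=\int\eta w/\int\eta$ and $\hat v=v_\tau-\langle\tau,\bar w\rangle$. We have
$$J\int\eta e_\tau\,d\xi=J\int\eta\hat v\,d\xi-\int\eta\hat v\,d\mu_\tau+J\int_{\mathcal U}\big(\eta(s)-\eta(\xi)\big)\hat v(s)\,d\xi .$$
The first term on the right is $\lesssim\varepsilon^3$ by (17). By (21), $\int_{B_2}|\hat v|\,d\mu_\tau\lesssim\varepsilon$ for every $\tau\in\mathcal T$. So the last term is $\lesssim\varepsilon\delta^{1/2}$.

Integrate against $\rho_0\,d\tau$ and apply (22), with $\zeta=\eta(w-\bar w)$, to the middle term. By (23) and (27), the omitted range $\lambda\le\delta$ contributes $\lesssim\varepsilon\delta$. Hence
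$$\int_{\mathcal T\cap\{\lambda>\delta\}}\rho_0J\int_{B_{3/4}}e_\tau\,d\xi\,d\tau\lesssim\varepsilon\delta^{1/2}. \tag{29}$$

On $B_1$, the function $\tilde v_\tau$ is semiconcave, and $\nabla\tilde v_\tau=A_\tau(\xi-s)$ almost everywhere. Its Lipschitz constant is therefore $\lesssim1$. By (17), (28), and (29), the last assertion of the lemma holds with
$$\tilde w=\Big(\int_{B_{\tau_0}}\tau\tau^Td\tau\Big)^{-1}\int_{B_{\tau_0}}\tau\,\tilde v_\tau\,d\tau .$$

*Step 2: expansion.* For scalar $\chi\in C^2_c(B_{1/2})$ with $\|\chi\|_{C^2}\le1$, put
$$I_\tau(\chi)=\int\chi\,d\mu_\tau-J\int\chi\,ds .$$
For $\lambda>\varepsilon_1$, we have $I_\tau(\chi)=J\int_{\mathcal U}(\chi(s)-\chi(\xi))\,d\xi$. Expand $\chi$ at $\xi$, substitute $s-\xi=-A_\tau^{-1}\nabla\tilde v_\tau$, and integrate by parts. This gives
$$\Big|I_\tau(\chi)-J\int\tilde v_\tau\operatorname{tr}(A_\tau^{-1}D^2\chi)\,d\xi\Big|\le\frac{CJ}\lambda\int_{\{\xi\in B_{1/2}\text{ or }s\in B_{1/2}\}}b\,d\xi. \tag{30}$$
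We split $\mathcal T$ into three ranges.

- *$\lambda\le\varepsilon_1$.* By (27), only $|\lambda|\le\varepsilon_1$ matters. There $J\lesssim\varepsilon$. By (20), the slopes with contact points in $B_1$ have norm $\lesssim1$ and lie in a slab of width $\lesssim\delta$. So $|I_\tau(\chi)|\lesssim\delta$, and its $\tau$-integral is $\lesssim\varepsilon\delta$ by (23).

- *$\varepsilon_1<\lambda\le\delta^{1/3}$.* We have $|\tilde v_\tau|\le E$ and $J\lesssim\lambda$. By (30) and Lemma 4.4,
$$|I_\tau(\chi)|\lesssim\varepsilon J^{1/2}/\lambda\lesssim\varepsilon\lambda^{-1/2}.$$
By (23), the $\tau$-integral is $\lesssim\varepsilon\delta^{1/6}$.

- *$\lambda>\delta^{1/3}$.* The domain of integration on the right of (30) lies in $B_{3/4}$. By (17), (28), and (29), replacing $I_\tau(\chi)$ with $J\int\langle\tau,w\rangle\operatorname{tr}(A_\tau^{-1}D^2\chi)$ produces an error whose $\rho_0\,d\tau$-integral is $\lesssim\varepsilon\delta^{1/2-1/3}$.

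These bounds are uniform in $\chi$. We apply them to $\chi=\langle\tau,\zeta\rangle$ in (22) and obtain (26), with
$$b_0=\int_{\mathcal T}\tau J\rho_0\,d\tau,\qquad a^{ij}=\int_{\mathcal T\cap\{\lambda>\delta^{1/3}\}}\tau\tau^T\,(JA_\tau^{-1})_{ij}\,\rho_0\,d\tau .$$
The entries of $JA_\tau^{-1}$ are polynomials in $\tau$. The decay of $\rho$ therefore bounds $a^{ij}$ independently of $T$. The lower bound comes from $\tau\in B_{\tau_0}$. ∎

*Proof of Lemma 4.2.* For $\xi\in B_1$ and $|\tau|<\tau_0$, Lemma 4.4 gives $-v_\tau(\xi)\le-v_\tau(s)\lesssim\delta^2$. Varying the direction of $\tau$, we get $|w|\lesssim\delta^2$ on $B_1$.

By (26) and the Hahn–Banach theorem,
$$\mathcal Aw+b_0=\sum\partial_{ij}M^{ij}\quad\text{in }B_{1/2},$$
where the $M^{ij}$ are vector measures on $\overline B_{1/2}$ of total variation $\lesssim\varepsilon\delta^{1/6}$.

Let $\varphi$ be a mollifier of radius $\varepsilon^2$. The Fourier multiplier of $\partial_{ij}\mathcal A^{-1}$ is homogeneous of degree zero and smooth away from the origin. So the kernel $k_{ij}=\partial_{ij}\mathcal A^{-1}\varphi$ satisfies $|k_{ij}(s)|\le C(\varepsilon^2+|s|)^{-m}$, and its $L^1(B_1)$-norm is at most $C\log(1/\varepsilon)$. The function
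$$H=w*\varphi-\sum k_{ij}*M^{ij}$$
solves $\mathcal AH=-b_0$ in $B_{1/4}$. Using $\tilde w$ to estimate $w-w*\varphi$, we obtain
$$\int_{B_{1/4}}|w-H|\lesssim\varepsilon\delta^{1/6}.$$

Choose $\kappa$ so small that, for small $\varepsilon$, this integral is at most $\varepsilon^{1+c_0}$ and $\sup_{B_1}|w|\le\varepsilon^{c_0}$. Interior estimates for constant-coefficient elliptic systems give $|D^3H|\le C\int_{B_{1/4}}|H|$ on $B_{1/8}$. (Testing the equation bounds $b_0$ by the same integral.) The second-order Taylor polynomial $Q'$ of $H$ at zero satisfies (16). ∎

*Proof of Theorem 4.1.* Let the good point be $0$ and let $Q_0$ be its Taylor polynomial. As $g$ is Lipschitz, $|g(s)-Q_0(s)|\le M_0|s|^2$ on $\mathbb R^m$ for some $M_0$. Fix a compact neighborhood $K\subset D$ of $x_0$. We choose the parameters in the following order.

1. $M$ is large in terms of $M_0$ and $Q_0$. This determines $C_1$.
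2. $\gamma>0$ satisfies $N\gamma\le1$ and $(1-6\gamma)(1+c_0)>1$.
3. $\theta\le\frac18$ satisfies $2C_1\theta^3\le\theta^{2+\gamma}$.
4. $\epsilon_0$ is small, and then $r_0\le\epsilon_0^N$ is small.

Put
$$r_j=r_0\theta^j,\qquad\epsilon_j=\epsilon_0\theta^{j\gamma},\qquad R_j=r_0+2\sum_{i\ge j}r_i\epsilon_i^{-5}.$$
The ratio $R_0/r_0$ does not depend on $r_0$. So we may assume that $|g-Q_0|\le\epsilon_0r_0^2$ on $B_{2R_0}$.

We prove by induction that for every $a\in B_{R_j}$ there is a quadratic $Q_{j,a}$ with
$$\operatorname{avg}_{B_{r_j}(a)}|g-Q_{j,a}|\le\epsilon_jr_j^2,\qquad\sup_{B_{r_j}(a)}|g-Q_{j,a}|\le\theta^2r_j^2. \tag{31}$$
For $j=0$, take $Q_{0,a}=Q_0$. Suppose that (31) holds up to the index $j$. Comparing quadratics on overlapping balls and summing over scales gives
$$|Q_{j,a}(s)-Q_{i,a'}(s)|\le C\epsilon_i\big(r_i^2+|s-a|^2\big),\qquad i\le j,\quad a,a'\in B_{R_j}, \tag{32}$$
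provided that $|a-a'|\le r_i$ or $i=0$. Here $C$ depends only on $m,n,\theta,\gamma$.

Fix $a\in B_{R_{j+1}}$. We check the hypotheses of Lemma 4.2 for
$$Q=Q_{j,a},\qquad r=r_j,\qquad\varepsilon=\epsilon_j^{1-6\gamma}.$$
Clearly $r\le\varepsilon^N$. The bounds on $DQ(a)$ and $D^2Q$ follow from (32) with $i=0$.

For $s\in\mathbb R^m$, let $i(s)$ be the largest $i\le j$ with $|s-a|\le r_i$, or zero if there is none. Then $r_{i(s)}\le\max(r,|s-a|/\theta)$. The second bound in (31) and the bounds on $g-Q_0$ give
$$|g(s)-Q_{i(s),a}(s)|\le(1+4M_0)\big(r^2+|s-a|^2\big).$$
Together with (32), this proves (14) for small $\epsilon_0$.

Tile $B_{r\varepsilon^{-5}}(a)$ with cubes of diameter $r$. Their centers $a'$ belong to $B_{R_j}$ and satisfy $\epsilon_{i(a')}\le C\epsilon_j^{1-5\gamma}$. Applying (32) twice, we get, on the cube centered at $a'$,
$$|Q(s)-Q_{j,a'}(s)|\le C\epsilon_j^{1-5\gamma}\big(r^2+|s-a|^2\big)\le\varepsilon\big(r^2+|s-a|^2\big).$$
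Let $\omega$ be the rescaling of $r^{-2}|g-Q_{j,a'}|$ on each cube, and zero elsewhere. Its integral over any unit ball is at most $C\epsilon_j\le\varepsilon$. This proves (15).

Now put $Q_{j+1,a}(s)=Q(s)+r^2Q'((s-a)/r)$. By (16) and the choice of the parameters,
$$\operatorname{avg}_{B_\theta}|w-Q'|\le\theta^{2+\gamma}\epsilon_j,$$
which is the first bound in (31) for $j+1$. Taking the radius $\frac18$ in (16) shows that $|Q'|\le C\varepsilon$ on $B_1$. Hence $|w-Q'|\le\varepsilon^{c_0}+C\varepsilon\le\theta^4$ there, which is the second bound.

Thus (31) holds for all $j$ and all $a\in B_{r_0}$. Campanato's theorem [3] states that approximation by quadratics in the mean, with error $O(r^{2+\gamma})$ uniformly over balls of radius $r$, implies $C^{2,\gamma}$ regularity. So $g\in C^{2,\gamma}$ near zero. The good points therefore form an open set, which has full measure by Theorem 3.1. ∎

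## 5 Full regularity in the plane

**Theorem 5.1.** *Let $m=n=1$. Assume (A1) and that $\rho$ is continuous on $D$. Then $g\in C^2(I)$ and $|g'|<1$ on $I$.*

We begin with the equation satisfied by $g$. At a point $s\in I$ of differentiability, put
$$y(s,\theta)=x_s+\theta\,(g'(s),1),\qquad k(s,s')=\frac{g(s')-g(s)-g'(s)(s'-s)}{q(x_{s'}-x_s)},\quad s'\ne s .$$
By (13), the cell of $x_s$ is $\{y(s,\theta):-a(s)\le\theta\le b(s)\}$, where
$$1/a(s)=\max\big(0,\sup_{s'}k(s,s')\big),\qquad1/b(s)=\max\big(0,\sup_{s'}(-k(s,s'))\big).$$
At good points, $k(s,s')\to k(s):=g''(s)/(1-g'(s)^2)$ as $s'\to s$. In particular, $1+\theta k(s)\ge0$ on the cell.

**Lemma 5.2.** *For almost every $s\in I$,*
$$\int_{-a(s)}^{b(s)}\theta\,\big(1+\theta k(s)\big)\,\rho(y(s,\theta))\,d\theta=0. \tag{33}$$

*Proof.* For fixed $\tau$, the function $\psi(\cdot,\tau)$ is the convex conjugate of
$$\Phi_\tau(s)=\tfrac12s^2-\tfrac12(g(s)-\tau)^2+\tfrac12\tau^2.$$
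By Lemma 3.2, the slope $\sigma$ of a supporting line of $\Phi_\tau$ is a locally Lipschitz function of its contact point $s\in I$. At a good contact point, the Taylor expansion and the supporting inequalities show that the derivative of this function along the contact set is
$$\Phi_\tau''(s)=(1-g'(s)^2)(1+\theta k(s)),\qquad\theta=\tau-g(s). \tag{34}$$
By the area formula, the conditional density of $\theta$ given $X=x_s$ is proportional to $(1+\theta k(s))\rho(y(s,\theta))$ on the cell. So (33) is the martingale property. ∎

A *cap* of radius $\ell$ with apex $(\sigma,\tau)$ is the function $s\mapsto\tau-\sqrt{\ell^2+(s-\sigma)^2}$. A *cup* has the plus sign instead. A cap *supports* $G$ at $s$ if it lies below $g$ on $\mathbb R$ and equals $g$ at $s$. For a cup, we replace "below" with "above". In either case $x_s$ belongs to the projection of the apex.

**Lemma 5.3.** *Let $H$ be a cap of radius $\ell$ with $g\le H$ near $s_*$ and $g(s_*)=H(s_*)$. Let $\theta_*$ be the height of its apex above $x_{s_*}$. Suppose that $B_{2\theta_*}(x_{s_*})\subset D$ and that $\sup\rho\le1.1\inf\rho$ on this ball. Then no cup of radius $2\ell/3$ supports $G$ at $s_*$.*

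*Proof.* Suppose that such a cup exists. By (8), $g$ is differentiable at $s_*$. So the cap and the cup are tangent there, and the apex of the cup is $y(s_*,-\frac23\theta_*)$. Put
$$(\sigma_0,\tau)=y(s_*,-0.6\,\theta_*),\qquad c_*=1-g'(s_*)^2>0.$$
By (3) and (5), $P(\sigma_0,\tau)=\{x_{s_*}\}$. As $\sigma\to\sigma_0$, the contact points $s$ for $(\sigma,\tau)$ therefore tend to $s_*$. Along them, $\theta\to-0.6\,\theta_*$ and $g'(s)=(\sigma-s)/\theta\to g'(s_*)$.

Suppose that such an $s$ is good and $k(s)\le-0.9/\theta_*$. Then $b(s)\le1/|k(s)|$, and the positive part of the integral in (33) is at most
$$\frac{\sup\rho}{6k(s)^2}\le0.21\,\theta_*^2\sup\rho .$$
For $\sigma$ close to $\sigma_0$, the negative part has absolute value at least
$$\Big(\int_0^{0.6}t(1+0.9t)\,dt-o(1)\Big)\theta_*^2\inf\rho\ge0.24\,\theta_*^2\inf\rho .$$
So (33) fails at $s$. Hence $k(s)>-0.9/\theta_*$ at almost all these contact points, and (34) gives $\Phi_\tau''(s)\le1.55\,c_*$.

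The contact points are monotone in $\sigma$, so $|\sigma-\sigma_0|\le1.55\,c_*|s-s_*|$. Integrating in $\sigma$, we obtain
$$\psi(\sigma,\tau)-\psi(\sigma_0,\tau)-s_*(\sigma-\sigma_0)\ge\frac{(\sigma-\sigma_0)^2}{3.1\,c_*}.$$
On the other hand, $\tau<g\le H$ near $s_*$, and $H''(s_*)=-c_*/\theta_*$. Thus
$$\Phi_\tau(s)\ge\Phi_\tau(s_*)+\sigma_0(s-s_*)+(0.8\,c_*+o(1))(s-s_*)^2 .$$
This bounds the same quantity from above by $(1+o(1))(\sigma-\sigma_0)^2/(3.2\,c_*)$, a contradiction. ∎

*Proof of Theorem 5.1.* We work near a fixed $s_0\in I$, in a ball about $x_{s_0}$ on which $\sup\rho\le1.1\inf\rho$, and with small radii $\ell$.

*Step 1: supporting caps.* Since $\phi(\sigma,g(\sigma)+t)\ge t^2/2$, there is $t\in(0,\ell]$ at which this function equals $\ell^2/2$. The cap of radius $\ell$ with this apex supports $G$ exactly at the projection of the apex. By (6), its contact points lie within $C\ell^\alpha$ of $\sigma$.

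Fix $s$. The $\sigma$ having a contact point $\ge s$ form a closed set, and so do those having a contact point $\le s$. By connectedness, the two sets intersect. Hence, if no cap of radius $\ell$ supports $G$ at $s$, then some such cap supports $G$ at two points $s_1<s<s_2$ with $s_2-s_1\le C\ell^\alpha$. The same holds for cups.

*Step 2: a bound on the curvature.* Suppose that no cap of radius $\ell$ supports $G$ at some $s$ near $s_0$. Take the cap $H$ and the points $s_1,s_2$ from Step 1. Then
$$M=\max_{[s_1,s_2]}(g-H)>0$$
is attained at an interior point $s_*$. Apply Lemma 5.3 to $H+M$, for which $\theta_*\le C\ell^\alpha$. By Step 1, there is a cup $\tilde H$ of radius $2\ell/3$ that supports $G$ at points $s_1'<s_*<s_2'$ and satisfies $\tilde H(s_*)>g(s_*)$.

The convex function $\tilde H-H-M$ is positive at $s_*$. It is therefore positive on a half-line starting at $s_*$, say the right one. Then $\tilde H>g$ on $[s_*,s_2]$, so that $s_2<s_2'$, and
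$$\max_{[s_1',s_2']}(\tilde H-g)\ge\tilde H(s_2)-H(s_2)>M .$$

We repeat this argument, exchanging caps and cups each time. Consecutive intervals overlap, and the $j$th has length at most $C(2/3)^{j\alpha}\ell^\alpha$. For small $\ell$, the construction stays in our neighborhood. The maxima increase, although each is at most twice the length of its interval. This is a contradiction.

Thus, for some $\ell>0$, both a cap and a cup of radius $\ell$ support $G$ at every $s$ near $s_0$. Consequently $g\in C^{1,1}$, $|g'|<1$, and $a,b\ge\ell$ there.

*Step 3: continuity of the curvature.* Let $k^+$ and $k^-$ be the essential upper and lower limits of $k$ at $s_0$. Choose two sequences of good points satisfying (33) and tending to $s_0$, along which
$$(k,a,b)\to(k^\pm,a^\pm,b^\pm),\qquad a^\pm,b^\pm\in[\ell,\infty].$$
By (5), $k(s,s')\to k(s_0,s')$ as $s\to s_0$, uniformly for $s'$ outside any neighborhood of $s_0$. When $s,s'\to s_0$, the limit points of $k(s,s')$ lie in $[k^-,k^+]$. It follows that
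$$1/a^-\le\max(1/a(s_0),k^+)\le1/a^+ .$$
So $a^+\le a^-$ and, similarly, $b^-\le b^+$.

Put $\mathcal I(a,b,k)=\int_{-a}^b\theta(1+\theta k)\rho(y(s_0,\theta))\,d\theta$. A line through $x_{s_0}\in D$ meets $\partial D$ in at most two points. We can therefore pass to the limit in (33) by dominated convergence, and
$$0=\mathcal I(a^+,b^+,k^+)\ge\mathcal I(a^+,b^-,k^+)\ge\mathcal I(a^+,b^-,k^-)\ge\mathcal I(a^-,b^-,k^-)=0 .$$
The middle inequality is strict unless $k^+=k^-$. Hence $g''$ has an essential limit at every point of $I$, and $g\in C^2(I)$. ∎

## 6 Equilibrium with insider

Let $d=2m$, $q(r,v)=\langle r,v\rangle$, and $Y=(U,V)$. Here $U$ is the order of the noise traders and $V$ is the vector of terminal values. They need not be independent. Following [12, Definition 6.1], an *equilibrium* consists of a square-integrable, $Y$-measurable total order $R$ and a Borel pricing rule $f:\mathbb R^m\to\mathbb R^m$ such that
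$$f(R)=\mathbb E(V|R),\qquad R\in\arg\max_r\ \langle r-U,V-f(r)\rangle .$$
Under (A1), an equilibrium exists if $V$ is bounded or the support of $U$ is $\mathbb R^m$ [12, Theorem 6.8]. Every equilibrium satisfies $(R,f(R))=X$ [12, Theorem 6.10(c)].

Let $O$ be the projection of $G\cap D$ on the first $m$ coordinates.

**Theorem 6.1.** *Assume (A1) and let $(R,f)$ be any equilibrium.*

*(a) The set $O$ is open, and the law of $R$ is equivalent to Lebesgue measure on $O$. The graph of $f|_O$ is $G\cap D$, so all equilibrium pricing rules agree everywhere on $O$.*

*(b) The rule $f$ is a strictly monotone homeomorphism of $O$ onto an open set. Both $f$ and its inverse are locally Hölder and belong to $W^{1,1}_{\rm loc}$. If $D=\mathbb R^{2m}$, then $O=f(O)=\mathbb R^m$.*

*(c) Kyle's lambda $Df$ is positive-definite almost everywhere on $O$, and*
$$V-f(R)=Df(R)^T(R-U).$$

*(d) Under (A2), there is a relatively closed null set $\Sigma\subset O$, with $|f(\Sigma)|=0$, such that $f$ is a locally $C^{2,\gamma}$ diffeomorphism on $O\setminus\Sigma$ with positive-definite derivative.*

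*(e) If $m=1$ and $\rho$ is continuous on $D$, then $f\in C^2(O)$ and $f'>0$ everywhere on $O$.*

*Proof.* By (5), both coordinate projections are injective on the $m$-dimensional manifold $G\cap D$. By invariance of domain, $G\cap D$ is the graph of a homeomorphism $f_0$ between open sets. Inequality (5) also shows that $f_0$ is strictly monotone and that $f_0$ and $f_0^{-1}$ are locally Hölder.

Let $r\in O$, $z=(r,f_0(r))$, and $z'=(r,f(r))$. Profit maximization gives $S(z',Y)-q(z')\le\psi(Y)$. By continuity, $S(z',\cdot)-q(z')\le\psi$ on $D$. Equality holds at $z$, because $q(z-z')=0$. As $\psi$ is differentiable at $z$, we get $z'=z$. So $f=f_0$ on $O$.

If $D=\mathbb R^{2m}$, then $G$ contains the entire graph of $f$ [12, Theorem 6.10(b)], so $O=\mathbb R^m$. Exchanging $U$ and $V$ gives $f(O)=\mathbb R^m$.

Let $\Psi(s)$ be the order component of $x_s$. Then $\Psi:I\to O$ is a Lipschitz homeomorphism, and $f\circ\Psi$ is Lipschitz. A spacelike $m$-plane is the graph of a positive-definite matrix. By Theorem 3.1, $D\Psi$ is invertible almost everywhere. The area formula then gives the claim on the law of $R$, and shows that $Df$ exists and is positive-definite almost everywhere. The formula in (c) is the insider's first-order condition.

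We may orient the $s$-coordinates so that $\det D\Psi>0$ almost everywhere. For $\chi\in C_c^1(O)$, a change of variables and the Piola identity give
$$\int f\,\partial_i\chi\,dr=-\int(\chi\circ\Psi)\sum_j(\operatorname{cof}D\Psi)_{ij}\,\partial_j(f\circ\Psi)\,ds=-\int\chi\,\partial_if\,dr ,$$
with absolutely convergent integrals. So $f\in W^{1,1}_{\rm loc}$. The inverse is treated in the same way.

Items (d) and (e) follow from Theorems 4.1 and 5.1 and the inverse function theorem. The sets $\Sigma$ and $f(\Sigma)$ are Lipschitz images of the null set of points that are not good. ∎

The next example shows that (A1) admits no universal Hölder exponent. It also shows that the continuity of $\rho$ cannot be dropped in (e).

**Example 6.2.** Let $m=1$ and $p>1$, and let $G$ be the graph of $f(r)=r|r|^{p-1}$. By scaling, the cell of $(r,f(r))$, $r\ne0$, is
$$\big\{\big((1-\theta)r,\ (1+p\theta)f(r)\big):\ -a\le\theta\le b\big\}.$$
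The interval $[-a,b]$ is determined by the inequalities
$$1+\theta\Big(\frac1{t-1}-\frac p{f(t)-1}\Big)\ge0,\qquad t\ne1.$$
The expression in parentheses is bounded and takes both signs, so $0<a,b<\infty$. The cells partition the plane up to a null set. In the coordinates $(r,\theta)$, the area element is $p|r|^p(2+(p-1)\theta)\,dr\,d\theta$.

Put $\rho=c_\pm e^{-|r|}$ on $\{\pm\theta>0\}$. Choose $c_\pm>0$ so that the total mass is one and $\theta$ has zero mean given $r$. Then (A1) holds with $D=\mathbb R^2$, and $G$ is optimal. The equilibrium pricing rule is $f$, and $f'(0)=0$. After exchanging $U$ and $V$, the pricing rule is only $1/p$-Hölder at zero.

We conclude by showing that the insider's order does not share the continuity of the price. The result holds for every $S$.

**Theorem 6.3.** *Assume (A1) with $D=\mathbb R^d$. If the optimal map is a continuous function of $Y$, then $G$ is an affine subspace.*

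*Proof.* Under the assumption, $\psi\in C^1$ and $P=\{\pi\}$ everywhere. The continuous map $T(y)=\frac12(y+\pi(y))$ satisfies $\pi\circ T=\pi$. It therefore has the continuous left inverse $y\mapsto2y-\pi(y)$. Its range is closed, and it is open by invariance of domain. So $T$ is onto, and every cell $P^{-1}(x)$ is a cone with vertex $x$.

By (3), $S(Y-X,z-X)\le0$ for all $z\in G$. The martingale property turns this into an equality. Thus $Y-X$ lies in the $S$-orthogonal complement $W$ of $G-G$, and $G+W$ has full measure. As $G$ is an $m$-dimensional Lipschitz graph, $\dim W\ge n$. Hence $G$ lies in an affine subspace of dimension $m$, and so coincides with it. ∎
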